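# High-Precision Age-Optimal Rate Selection Is Polynomial up to Delay Ratio Two and NP-Hard Beyond

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a source that sends status updates back to back over a memoryless channel with instantaneous feedback. It picks one of $N$ rates for each packet, and a faster rate has a shorter delay and a larger error probability. For $N=2$, Yao, Bedewy and Shroff gave a low-complexity algorithm that minimizes the average age of information, and left general $N$ open. We determine how far efficient optimization extends, in terms of the ratio of the longest delay to the shortest. If this ratio is at most two, a policy within an additive $\epsilon$ of the optimum can be computed in time polynomial in the input length and $\log(1/\epsilon)$, for any number of rates. For every fixed bound $R>2$ on the ratio, computing the optimal age to this accuracy is NP-hard. This remains so when the mean delays are ordered and only threshold policies are allowed. The hardness is of the weak kind: it uses exponentially small success probabilities and tolerances, and every bounded ratio admits a fully polynomial approximation scheme.

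**Keywords:** Age of Information, Transmission Rate, Threshold Policy, Computational Complexity

## 1 Introduction

*Age of information* measures how long ago the newest update held by a receiver was generated [1]. A transmitter with several modulation and coding schemes faces a tradeoff in keeping the age small. Short packets are fresh when they arrive, while long packets arrive more reliably.

Yao, Bedewy and Shroff [2] solved this problem for two rates. They proved that an age threshold is optimal and used a quasi-convexity property to find it quickly. For more rates, they suggested that the threshold structure persists when the mean delays are ordered, and that the thresholds could be found by learning algorithms. They left that case for future work.

Related selection problems have been studied since. Pan et al. [3] treat two channels, one of which has memory. Lee and Wang [4] give a fixed-point method for any number of channels with random service times. Akar, Cosandal and Ulukus [5] evaluate multi-threshold server selection exactly and optimize the thresholds by exhaustive search. Wegener and Jorswieck [6] study several delay and error pairs without feedback and give conditions under which a constant choice is optimal. NP-hardness is known for scheduling many interfering links [7]. To our knowledge, neither a polynomial-time algorithm nor a hardness result was known for the single-link model of [2] with $N$ rates.

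This raises two questions: *does a low-complexity algorithm exist for many rates? If not, which feature of the rate set prevents it?* We show that the answer depends on the ratio of the longest delay to the shortest. Our contributions are as follows.

- For delay ratio at most two, we show that an optimal transmitter never speeds up after a failure. Between two deliveries, it sends at most one packet outside an explicit set of regular rates (Theorem 4.1). This gives an algorithm polynomial in the input length and $\log(1/\epsilon)$, with no condition on the mean delays (Theorem 4.4).
- For every fixed $R>2$, we show that the same problem is NP-hard on instances of delay ratio at most $R$ (Theorem 5.1). The instances have ordered mean delays, and finding the best thresholds to high precision is NP-hard as well. Unless P = NP, the constant two cannot be improved.

Sections 2 and 3 give the model and an equivalent reward problem. Section 4 contains the structure theorem and the algorithm, and Section 5 the lower bound. Section 6 discusses its scope. Proofs of the supporting results are in the appendices.

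## 2 System Model

We use the multi-rate model of [2, Section 5]. Rate $j\in\{1,\dots,N\}$ has delay $d_j$ and error probability $p_j$, where
$$d_1>\dots>d_N>0,\qquad 0<p_1<\dots<p_N<1 .$$
Write $q_j=1-p_j$. The *mean delay* of rate $j$ is $\bar d_j=d_j/q_j$, and the *delay ratio* is $d_1/d_N$.

A fresh packet is sent as soon as the previous transmission ends. Packet $i\ge 0$ starts when the age is $a_i$ and uses rate $u_i$. Independently of the past, it succeeds with probability $q_{u_i}$, and then $a_{i+1}=d_{u_i}$. Otherwise $a_{i+1}=a_i+d_{u_i}$. We take $a_0=d_1$ and put $D_n=\sum_{i<n}d_{u_i}$.

A *policy* chooses each rate from the past rates and outcomes, possibly at random. A *threshold policy* has $u_i=\zeta(a_i)$ for a non-increasing function $\zeta$, so it uses slower rates at larger ages.

## 3 Optimization Problem

The average age of a policy $\pi$ is
$$\bar\Delta(\pi)=\limsup_{n\to\infty}\frac{\mathbb E\sum_{i<n}\big(a_id_{u_i}+\tfrac12d_{u_i}^2\big)}{\mathbb E D_n},$$
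and $\bar\Delta^*$ is its infimum over all policies.

*Problem 1.* Given rationals $d_j$, $p_j$ and $\epsilon>0$ in binary, compute $\bar\Delta^*$ to within $\epsilon$.

### 3.1 Equivalent Mapping of Problem 1

Let $\mu=\min_j\bar d_j$ and $M=\max_j\bar d_j$. Let $*$ denote the fastest rate with mean delay $\mu$. Define
$$b_j=\tfrac12d_j(d_*-d_j),\qquad r_j=d_j-\mu q_j\ge0 .$$
The *reward* of using rate $j$ at age $a$ is $b_j-ar_j$, so rate $*$ always earns zero. The *gain* of a policy is
$$G(\pi)=\liminf_{n\to\infty}\frac{\mathbb E\sum_{i<n}(b_{u_i}-a_ir_{u_i})}{\mathbb E D_n}.$$

**Lemma 3.1.** *Every policy satisfies $\bar\Delta(\pi)=\mu+d_*/2-G(\pi)$.*

*Proof.* See Appendix A.

### 3.2 The MDP Problem

**Proposition 3.2.** *There are $g^*\ge0$ and a convex non-increasing function $F:[0,\infty)\to[0,\infty)$ with $F(d_*)=g^*\mu$ and $F(a)=\max_jQ_j(a)$, where*
$$Q_j(a)=b_j-ar_j-g^*d_j+q_jF(d_j)+p_jF(a+d_j).\tag{1}$$
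*The largest gain is $g^*$, and any policy that always picks a maximizing rate attains it.*

*Proof.* See Appendix A.

We call rate $j$ *optimal at age $a$* if $Q_j(a)=F(a)$. With $f_j=F(d_j)-F(d_*)$, equation (1) becomes
$$Q_j(a)=b_j+q_jf_j-(a+g^*)r_j+p_jF(a+d_j).\tag{2}$$

A *run* consists of the packets after one success, up to and including the next. A *schedule* $\sigma$ is an infinite sequence of rates, followed until a packet succeeds. A *schedule policy* $(\sigma_1,\dots,\sigma_N)$ follows $\sigma_i$ in every run that starts at age $d_i$.

For $g\in\mathbb R$ and $h\in\mathbb R^N$, consider a run that starts at age $a$ and follows $\sigma$. Let $J$ be the rate of its successful packet, and define
$$W(a,\sigma;g,h)=\mathbb E\big[\text{total reward}-g\cdot\text{duration}+h_J\big].$$
The mean duration is $\mathbb E\,\bar d_J\in[\mu,M]$. Since $0\le r_j\le d_j$, the function $W$ is affine in $a$ with slope in $[-M,0]$.

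**Lemma 3.3.** *Let $\xi\ge0$. If $W(d_i,\sigma_i;g,h)-h_i\ge-\xi$ for all $i$, the schedule policy has gain at least $g-\xi/\mu$. If $W(d_i,\sigma_i;g,h)-h_i\le\xi$ for all $i$, its gain is at most $g+\xi/\mu$.*

*Proof.* See Appendix A.

## 4 Structure of the Optimal Policy and Algorithm Design

Throughout this section we assume
$$d_*\le2d_N,\tag{3}$$
which holds whenever the delay ratio is at most two.

### 4.1 Structure of the Optimal Policy

#### 4.1.1 Monotone runs

We divide the rates into three classes. Rate $j$ is:

- *dominated* if some faster rate $i$ has $\bar d_i\le\bar d_j$;
- *exceptional* if it is not dominated, but some faster rate $i$ has $r_i\le r_j$;
- *regular* otherwise.

Rate $*$ is regular, and all slower rates are dominated.

**Theorem 4.1.** *Assume (3). A policy that picks an optimal rate at every age has the following properties.*

*(i) It never uses a dominated rate.*

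*(ii) Within a run, its packet delays are non-decreasing.*

*(iii) Each run contains at most one packet sent at an exceptional rate.*

Part (ii) describes each run by switching ages, which may depend on the age at which the run began. Part (iii) is what makes the problem tractable, because a single exceptional packet can be guessed.

#### 4.1.2 Proof of Theorem 4.1

We need two lemmas. The first bounds the slope of $F$.

**Lemma 4.2.** *Assume (3). No dominated rate is optimal at an age $a\ge d_N$. Moreover,*
$$0\le F(x)-F(x')\le(d_*/4-g^*)(x'-x)\qquad\text{for } d_N\le x<x'.\tag{4}$$

The second shows that $r$ drops by more than half right after an exceptional packet.

**Lemma 4.3.** *Assume (3). Let $j$ be optimal at $a\ge d_N$, and let $k$ be optimal at $a+d_j$. If $i$ is faster than $j$ and $r_i\le r_j$, then $d_i+d_j-d_*>0$ and*
$$r_i\ge3(d_i+d_j-d_*)+2r_k .\tag{5}$$

*Proofs.* See Appendix B.

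We also use a supermodularity property of the kind used in [2]. If $H$ is convex and non-increasing and $i$ is faster than $j$, then
$$p_iH(a+d_i)-p_jH(a+d_j)\ \text{ is non-increasing in }a.\tag{6}$$
Indeed, it equals $(p_i-p_j)H(a+d_i)+p_j[H(a+d_i)-H(a+d_j)]$.

*Part (i)* is contained in Lemma 4.2.

*Part (ii).* Suppose $j$ is optimal at $a$ and a faster rate $k$ is optimal at $a+d_j$. If $r_k\le r_j$, then (5) with $i=k$ gives $r_k>2r_k$, which is impossible. If $r_k>r_j$, then $Q_k-Q_j$ is strictly decreasing by (6). It is at most zero at $a$, so it is negative at $a+d_j$. This contradicts the optimality of $k$.

*Part (iii).* Suppose a run uses an exceptional rate $j$ at age $a$ and later an exceptional rate $j'$. Let $k$ be the rate of the packet that immediately follows the first of these two. Applying (5) to $j$ gives $r_j>2r_k$. Hence $k\ne j$, and $\delta=d_k-d_j>0$ by part (ii).

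Now apply (5) to $j'$. If $r_k\ge r_{j'}$, take for $i$ any rate that makes $j'$ exceptional. If $r_k<r_{j'}$, then $k$ is faster than $j'$ by part (ii), and we take $i=k$. In both cases
$$r_k\ge r_i\ge3(d_N+d_k-d_*)\ge3\delta,$$
where the last step uses $d_*-d_N\le d_N\le d_j$. Therefore $r_j-r_k>3\delta$.

We compare $k$ with $j$ at age $a$ using (2). Put $\ell=d_*/4-g^*$. We have $f_k\ge0$ and $\mu(q_k-q_j)=\delta+r_j-r_k$. Also $a+d_k\ge d_*$, so $F(a+d_k)\le g^*\mu$. Together with (4), these give
$$\begin{aligned}
b_k-b_j&\ge-\delta d_*/2,\\
q_kf_k-q_jf_j&\ge-q_j\ell\delta,\\
p_kF(a+d_k)-p_jF(a+d_j)&\ge-p_j\ell\delta-(\delta+r_j-r_k)g^* .
\end{aligned}$$
Adding $(a+g^*)(r_j-r_k)$ and using $a\ge d_*/2$, we obtain
$$Q_k(a)-Q_j(a)\ge a(r_j-r_k)-\tfrac34d_*\delta>\tfrac32d_*\delta-\tfrac34d_*\delta>0 .$$
This contradicts the optimality of $j$. ∎

### 4.2 Algorithm Design

A *pattern* lists all regular rates and at most one exceptional rate, from fastest to slowest. There are at most $N$ patterns, and each ends with $*$.

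A schedule is *admissible* if it goes through some pattern in order as follows. It uses each regular rate other than $*$ finitely often, possibly never. It uses the exceptional rate, if there is one, exactly once. It then uses $*$ forever. We store such a schedule by its repetition counts in binary.

A rate with $r_j>0$ is not optimal at large ages, since $Q_j(a)\to-\infty$. So by Theorem 4.1, some optimal policy is a schedule policy whose schedules are all admissible.

**Theorem 4.4.** *Under (3), and in particular for delay ratio at most two, Problem 1 is solvable in time polynomial in the input length and $\log(1/\epsilon)$. In the same time one can compute a schedule policy with average age at most $\bar\Delta^*+\epsilon$.*

The algorithm has three steps.

**Step (i): Optimize one run.**

**Lemma 4.5.** *Given rational $a\ge0$, $g$, $h$ and $\xi>0$, one can find in polynomial time an admissible schedule that maximizes $W(a,\sigma;g,h)$ over admissible schedules to within $\xi$.*

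*Proof.* See Appendix C.

**Step (ii): Couple the runs.** By (4), $g^*\in[0,d_*/4]$. For $g$ in this interval and $0<\alpha<1$, define
$$(\mathcal Th)_i=\sup_{\sigma\text{ admissible}}W(d_i,\sigma;g,\alpha h).$$
This map is a monotone $\alpha$-contraction in the maximum norm. Let $h^\alpha$ be its fixed point.

**Lemma 4.6.** *Given rational $g\in[0,d_*/4]$, $\alpha\in(0,1)$ and $\xi>0$, one can compute $\hat h$ with $\|\hat h-h^\alpha\|_\infty\le\xi$ in time polynomial in the bit length of the data.*

*Proof.* See Appendix D.

**Step (iii): Find $g^*$.** As in [2], the outer loop is a bisection.

> **Algorithm 1.** Set $\xi=\epsilon\mu/14$ and $1-\alpha=\min\{\tfrac12,\xi/(Md_1)\}$. Set $[g_-,g_+]=[0,d_*/4]$, and let $\pi$ always use rate $*$. While $g_+-g_->\epsilon/2$:
>
> 1. Put $g=(g_-+g_+)/2$ and compute $\hat h$ by Lemma 4.6.
> 2. If $\hat h_*<0$, set $g_+=g$.
> 3. Otherwise set $g_-=g$. For each $i$, apply Lemma 4.5 to $(d_i,g,\alpha\hat h,\xi)$ to get $\hat\sigma_i$, and set $\pi=(\hat\sigma_1,\dots,\hat\sigma_N)$.
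>
> Return $\pi$ and the value $\mu+d_*/2-g_-$.

*Proof of Theorem 4.4.* Since $W$ is $M$-Lipschitz in $a$, we have $|h^\alpha_i-h^\alpha_*|\le Md_1$ for all $i$. Put $c=(1-\alpha)h_*^\alpha$. Replacing $\alpha h^\alpha$ by $h^\alpha$ in $W$ adds $(1-\alpha)\mathbb Eh^\alpha_J$, which is within $\xi$ of $c$. Hence every admissible $\sigma$ satisfies
$$W(d_i,\sigma;g,h^\alpha)-h_i^\alpha\le c+\xi .$$
The schedule $\hat\sigma_i$ is within $3\xi$ of optimal for $\alpha h^\alpha$, so
$$W(d_i,\hat\sigma_i;g,h^\alpha)-h_i^\alpha\ge c-4\xi .$$

If $\hat h_*<0$, then $c\le\xi$. Lemma 3.3, applied to an optimal policy with admissible schedules, gives $g^*\le g+2\xi/\mu$. Otherwise $c\ge-\xi$, and the new policy has gain at least $g-5\xi/\mu$.

So $g_--5\xi/\mu\le G(\pi)\le g^*\le g_++2\xi/\mu$ holds throughout. At termination the two ends differ by at most $\epsilon$. Lemma 3.1 completes the proof. ∎

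## 5 Hardness Beyond Delay Ratio Two

In PARTITION, we are given positive integers $w_1,\dots,w_m$ and asked whether $\sum_kw_kx_k=0$ for some $x\in\{-1,1\}^m$. This problem is NP-complete [8].

**Theorem 5.1.** *Fix $R>2$. From a PARTITION instance, one can construct in polynomial time a rate set with $d_1/d_N\le R$ and $\bar d_1<\dots<\bar d_N$, and rationals $\beta$ and $\epsilon_0>0$, such that:*

*(i) if the answer is yes, some threshold policy has average age at most $\beta$;*

*(ii) if the answer is no, every policy has average age at least $\beta+\epsilon_0$.*

*On such rate sets, Problem 1 is NP-hard. So is finding a threshold policy within $\epsilon$ of the best threshold policy, with $\epsilon$ given in binary.*

### 5.1 Reduction to a Least-Squares Problem

Fix delays $3\ge d_1>\dots>d_N=1$ with $d_1-d_2\ge\frac12$, and *targets* $\tau_2,\dots,\tau_N>d_1$. Define
$$\nu_1=1,\qquad\nu_j=\nu_{j-1}\frac{2\tau_j-d_{j-1}}{2\tau_j-d_j},\qquad q_j=\frac{\nu_jd_j}{\mu},\tag{7}$$
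where $\mu$ is a large parameter. With $\omega_j=\nu_{j-1}-\nu_j$, we have
$$\omega_j=\nu_{j-1}\frac{d_{j-1}-d_j}{2\tau_j-d_j}>0,\qquad\nu_{j-1}d_{j-1}-\nu_jd_j=2\tau_j\omega_j>0.\tag{8}$$
So both $p_j$ and $\bar d_j=\mu/\nu_j$ increase with $j$. Thus $*=1$, and $\mu$ is the smallest mean delay. The quantities $b_j$ and $r_j=(1-\nu_j)d_j$ do not depend on $\mu$.

A *word* is a finite, possibly empty, sequence of rates. Its value from age $a$ is its total reward when all its packets fail. Let $\Psi(a)$ be the largest such value. Put $Z=\max_{j\ge2}b_j/r_j$ and $B=2Z+6$. For large $\mu$, the best gain is governed by $\Psi(d_1)$.

**Lemma 5.2.** *Let $\mu\ge4B^2$. Every policy has $\mu G\le\Psi(d_1)+B^3/\mu$, and some threshold policy has $\mu G\ge\Psi(d_1)-5B^3/\mu$.*

For non-negative integer counts $n=(n_2,\dots,n_N)$, let $X_j=d_1+\sum_{i\ge j}n_id_i$. This is the age at which a word sorted from fast to slow, started at $d_1$, leaves rate $j$.

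**Lemma 5.3.** *For a constant $\Psi_0$ computable in polynomial time,*
$$\Psi(d_1)=\Psi_0-\tfrac12\min_n\sum_{j=2}^N\omega_j(X_j-\tau_j)^2 .$$

*Proofs.* See Appendix E.

The word problem resembles scheduling with rejection [9] and half-product minimization [10], both of which are NP-hard. In those problems, each item is taken at most once and its reward is free. Here rates may repeat, and $b_j$ is fixed by the delays. The second restriction produces the constant two.

### 5.2 Proof of Theorem 5.1

By decreasing $R$, we may assume that it is rational and at most 3. Let $S=\sum_kw_k$, and set
$$\gamma=\frac{R-2}{60mS^2},\qquad\eta=\frac{\gamma}{16S},\qquad\rho=\frac{(R-2)\eta^2}{10},\qquad A=\Big\lceil\frac{2m+4}{\rho}\Big\rceil .$$
For $1\le k\le m$, let $e_k=1+k\gamma$ and $e_k^\pm=e_k\pm\eta w_k$. Let $t_0=R+A$ and $t_k=t_{k-1}+e_k$. We use the following $N=2m+2$ rates.

| Rate | Delay | Target |
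|---|---|---|
| fastest | $1$ | $t_0$ |
| short member of pair $k$ | $e_k^-$ | $t_{k-1}+e_k^-/2$ |
| long member of pair $k$ | $e_k^+$ | $t_k$ |
| slowest | $R$ | none |

We first study
$$\Phi(n)=\sum_{j=2}^N(d_{j-1}-d_j)(X_j-\tau_j)^2 .$$
The weight $d_{j-1}-d_j$ equals $2\eta w_k$ for the short member of pair $k$. It lies in $[R-1-2m\gamma,\,R-1]$ for the long member of pair $m$. All other weights lie in $[\gamma/2,\gamma]$.

Call $n$ *proper* if it has $A$ fastest packets and exactly one packet from each pair.

*Proper counts.* Let $x_k=-1$ if the short member of pair $k$ is used, and $x_k=1$ otherwise. Put $s_k=\sum_{i\le k}w_ix_i$. The deviation $X_j-\tau_j$ is zero for the fastest rate and $\eta s_k$ for the long member of pair $k$. For the short member it is $\eta s_{k-1}-x_ke_k^-/2$, which contributes
$$\tfrac12\eta w_k(e_k^-)^2-2\eta^2e_k^-w_kx_ks_{k-1}+2\eta^3w_ks_{k-1}^2\tag{9}$$
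to $\Phi$. We make four simplifications.

| Simplification | Total change in $\Phi$, at most |
|---|---|
| drop the last term of (9) | $\gamma S^2\eta^2/8$ |
| replace $e_k^-$ by 1 in the middle term of (9) | $2m\gamma S^2\eta^2$ |
| drop the long members of pairs $k<m$ | $m\gamma S^2\eta^2$ |
| give the long member of pair $m$ weight $R-1$ | $2m\gamma S^2\eta^2$ |

These changes sum to at most $6m\gamma S^2\eta^2=\rho$. Since $2\sum_kw_kx_ks_{k-1}=s_m^2-\sum_kw_k^2$, we obtain
$$\big|\Phi(n)-C-(R-2)\eta^2s_m^2\big|\le\rho,\qquad C=\sum_k\Big(\tfrac12\eta w_k(e_k^-)^2+\eta^2w_k^2\Big).\tag{10}$$
The imbalance $s_m$ is thus penalized with coefficient proportional to $R-2$. This is where $R>2$ is needed.

*Improper counts.* Consider the first requirement that fails, going from fast to slow. If it concerns the fastest rate, that rate deviates from its target by at least 1. If it concerns pair $k$, the long member of that pair deviates by at least $1-m\gamma-\eta S\ge\frac12$. In both cases $\Phi(n)\ge\gamma/8$. On the other hand,
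$$C+10\rho\le0.52\,\eta S+2\eta^2S^2\le\eta S=\gamma/16 .$$
Combining this with (10), we get $\min\Phi\le C+\rho$ for a yes-instance and $\min\Phi\ge C+9\rho$ for a no-instance.

*The true weights.* We have $2A\le2\tau_j-d_j\le2A+4m+6$ for all $j\ge2$. By (8), $\sum_j\omega_j\le(R-1)/(2A)\le1/A$, so every $\nu_j\ge1-1/A$. Using (8) again,
$$1-\rho\le1-\frac{2m+4}{A}\le\frac{2A\,\omega_j}{d_{j-1}-d_j}\le1 .$$
Since $C+9\rho\le1$, Lemma 5.3 shows that $4A(\Psi_0-\Psi(d_1))$ is at most $C+\rho$ for a yes-instance and at least $C+8\rho$ for a no-instance.

*The average age.* Take $\mu=\lceil20AB^3/\rho\rceil$, so that $\mu\ge4B^2$ and $5B^3/\mu\le\rho/(4A)$. Lemmas 5.2 and 3.1 give (i) and (ii) with
$$\beta=\mu+\frac R2-\frac1\mu\Big(\Psi_0-\frac{C+2\rho}{4A}\Big),\qquad\epsilon_0=\frac{5\rho}{4A\mu}.$$
All these numbers are rationals of polynomial bit length. Solving Problem 1 with $\epsilon=\epsilon_0/3$ therefore decides PARTITION.

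*Finding thresholds.* For the last claim, it suffices to evaluate a given threshold policy to polynomially many bits in polynomial time. The mean reward, mean duration and law of $J$ for each run can be computed as in Appendix C. It remains to check that the stationary law of $J$ is stable under rounding.

The thresholds split $[d_1,\infty)$ into at most $N$ intervals. Every run that lasts long enough enters the first interval longer than $d_1$ within $O(N)$ packets. Since all $p_j\ge\frac12$, every entry in one column of the transition matrix of $J$ is at least $2^{-O(N)}q_N$. Rounding errors are therefore amplified by at most $2^{O(N)}/q_N$ in the stationary law, and polynomial precision suffices. ∎

## 6 A Discussion on the Scope of the Lower Bound

Theorem 5.1 concerns running times polynomial in $\log(1/\epsilon)$, which is the dependence that bisection and golden section search provide in [2]. It shows that no such method can optimize $N$ thresholds in general, unless P = NP. A routine discretization shows that the theorem cannot be extended to inverse-polynomial relative accuracy when the delay ratio is bounded.

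**Proposition 6.1.** *A policy with average age at most $(1+\epsilon)\bar\Delta^*$ can be computed in time polynomial in the input length, $d_1/d_N$ and $1/\epsilon$.*

*Proof.* See Appendix F.

The reduction also needs a growing number of rates and exponentially small success probabilities. For delay ratios above two, we do not know the complexity when $N\ge3$ is fixed or when the success probabilities are bounded below.

## 7 Conclusion

We studied the cost of computing the minimum average age to high precision with many rates. Up to delay ratio two, optimal runs are monotone and contain at most one exceptional packet, and the problem is solvable in polynomial time. Under any larger bound on the ratio, choices between nearly equal rates can encode PARTITION, even within the class of threshold policies.

## Appendix A Proofs for Section 3

**Proof of Lemma 3.1.** If packet $i$ uses rate $j$ at age $a$, the conditional mean of $a_{i+1}-a_i$ is $d_j-q_ja$. Moreover,
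$$ad_j+\tfrac12d_j^2+\mu(d_j-q_ja)=(\mu+d_*/2)d_j-(b_j-ar_j).$$
Sum over $i<n$, take expectations and divide by $\mathbb ED_n\ge nd_N$. Since $\mathbb Ea_{i+1}\le d_1+p_N\mathbb Ea_i$, the sequence $\mathbb Ea_n$ is bounded. The telescoped term $\mu\,\mathbb E(a_n-a_0)$ therefore contributes nothing in the limit. ∎

**Proof of Proposition 3.2.** Let $H(a;g,h)=\sup_\sigma W(a,\sigma;g,h)$. This is finite, because the number of packets in a run has a geometric tail uniformly in $\sigma$. It is convex, non-increasing and $M$-Lipschitz in $a$. It is Lipschitz in $(g,h)$ and decreases in $g$ at rate at least $\mu$.

So for each $h$ there is a unique $g(h)$ with $H(d_*;g(h),h)=0$, and $g(h)$ is continuous. The continuous map $h\mapsto(H(d_i;g(h),h))_i$ sends the set $\{h:h_*=0,\ \|h\|_\infty\le Md_1\}$ into itself. By Brouwer's theorem, it has a fixed point $h$.

Put $g^*=g(h)$ and $F(a)=H(a;g^*,h)+g^*\mu$. Conditioning on the first packet gives $F=\max_jQ_j$. The schedule that always uses $*$ has $W=-g^*\mu$, so $F\ge0$. In particular, $g^*\mu=F(d_*)\ge0$.

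Finally, sum the inequalities $Q_{u_i}(a_i)\le F(a_i)$ along any policy and take expectations. The bounded function $F$ telescopes, which gives $G(\pi)\le g^*$. Equality holds if maximizers are always chosen. ∎

**Proof of Lemma 3.3.** Let $\phi_i$ be the value of $W$ at age $a_i$ for the unused part of the current schedule. Conditioning on the past and on $u_i=j$,
$$\mathbb E[b_j-a_ir_j-gd_j+\phi_{i+1}-\phi_i]=q_j\big(W(d_j,\sigma_j;g,h)-h_j\big).$$
Now $q_j\le d_j/\mu$, and $\mathbb E|\phi_n|$ is bounded because $\mathbb Ea_n$ is. Summing over $i<n$ and dividing by $\mathbb ED_n$ gives both claims. ∎

## Appendix B Proofs of Lemmas 4.2 and 4.3

**Proof of Lemma 4.2.** Let $u$ be optimal at age 0. By (1),
$$F(0)=b_u-g^*d_u+F(d_u)\le b_u-g^*d_N+F(d_N).$$
The function $x(d_*-x)$ decreases for $x\ge d_*/2$. Hence (3) gives $b_u\le b_N\le d_Nd_*/4$. Thus $F(0)-F(d_N)\le(d_*/4-g^*)d_N$, and convexity gives (4).

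If $d_j>d_*$, then $b_j<0$ and $f_j\le0$. By (2), $Q_j(a)<p_jF(a+d_j)\le F(a)$, so $j$ is not optimal.

For any other dominated $j$, take a faster rate $i$ with $\bar d_i\le\bar d_j$, and put $\delta=d_j-d_i$. Equation (1) can be written as
$$\frac{Q_j(a)-F(a)}{d_j}=\frac{d_*-d_j}{2}-a-g^*+\frac{\mu a+F(d_j)-F(a+d_j)}{\bar d_j}-\frac{F(a)-F(a+d_j)}{d_j}.$$
Replace $j$ by $i$ on the right. The first fraction grows by $\delta/2$. The second does not decrease, because its numerator is non-negative and, by convexity, non-increasing in the delay. By (4), the subtracted fraction grows by at most
$$\big(F(a)-F(a+d_i)\big)\Big(\frac1{d_i}-\frac1{d_j}\Big)\le\frac{d_*\delta}{4d_j}<\frac\delta2 .$$
So $Q_j(a)=F(a)$ would imply $Q_i(a)>F(a)$, which is impossible. ∎

**Proof of Lemma 4.3.** By Lemma 4.2, $d_j\le d_*$. Put $\delta=d_j-d_i$ and $z=d_i+d_j-d_*$, so that $z>2d_N-d_*\ge0$. Let $s=(f_i-f_j)/\delta$ and $\lambda=s/\mu$. By (4) and $\mu>d_*$, we have $0\le\lambda\le\frac14$. We bound the terms of $Q_i(a)-Q_j(a)$ in (2).

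First, $b_i-b_j=\delta z/2$ and $(a+g^*)(r_j-r_i)\ge0$.

Second, convexity gives $0\le f_j\le s(d_*-d_j)$, and $r_i\le r_j$ gives $q_j-q_i\le\delta/\mu$. Hence
$$q_if_i-q_jf_j=q_i\delta s-(q_j-q_i)f_j\ge\delta\lambda(\mu q_i-d_*+d_j)=\delta\lambda(z-r_i).$$

Third, $F(a+d_i)\ge Q_k(a+d_i)\ge Q_k(a+d_j)+\delta r_k=F(a+d_j)+\delta r_k$. Since $p_i>p_j$ and $F\ge0$,
$$p_iF(a+d_i)-p_jF(a+d_j)\ge\delta p_ir_k .$$

As $j$ is optimal, these terms sum to at most zero. Therefore $\lambda(r_i-z)\ge z/2+p_ir_k>0$. It follows that $r_i>z$ and, since $\lambda\le\frac14$, that $r_i\ge3z+4p_ir_k$.

Finally, $\mu q_i=d_i-r_i<d_i-z=d_*-d_j<\mu/2$. So $p_i>\frac12$, and (5) follows. ∎

## Appendix C Proof of Lemma 4.5

We treat each pattern separately and keep the best result. Define
$$(T_jH)(a)=b_j-gd_j+q_jh_j-ar_j+p_jH(a+d_j).$$
Let the pattern be $j_1,\dots,j_v=*$, and let $H_l(a)$ be the supremum of $W$ over schedules that follow its suffix $j_l,\dots,j_v$. Then $H_v=h_*-g\mu$ is constant. For $l<v$,
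$$H_l=T_{j_l}H_{l+1}\ \text{ if $j_l$ is exceptional},\qquad H_l=\sup_{n\ge0}T_{j_l}^nH_{l+1}\ \text{ if $j_l$ is regular}.$$
Every $H_l$ is convex, with slopes in $[-M,0]$.

**Single crossing.** Let $\chi$ be the least of the numbers $r_i-r_j$ for regular $j$, and $q_iq_j(\bar d_i-\bar d_j)$ for exceptional $j$, over all $i$ faster than $j$. By the definitions of the classes, $\chi>0$. (If there is no such pair, the only admissible schedule always uses $*$.)

*Claim. If $i$ is regular and faster than $j_l$, then $T_iH_l-H_l$ decreases at rate at least $\chi$.*

We use backward induction on $l$. For $l=v$, the slope is $-r_i=-(r_i-r_*)$. For $l<v$, write $j=j_l$ and $H=H_{l+1}$.

Suppose $j$ is exceptional. Then
$$(T_iT_jH-T_jH)(a)=(T_iT_jH-T_jT_iH)(a)+p_j(T_iH-H)(a+d_j).$$
The first term is affine, with slope $q_ir_j-q_jr_i=-q_iq_j(\bar d_i-\bar d_j)$. The second decreases by induction.

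Suppose $j$ is regular. By induction, $\varphi=T_jH-H$ decreases at rate at least $\chi$. Let $\theta=\min\{a\ge0:\varphi(a)\le0\}$. Since
$$T_j^{n+1}H(a)-T_j^nH(a)=p_j^n\varphi(a+nd_j),\tag{11}$$
it is optimal to repeat $j$ exactly while the age is below $\theta$. On $[\theta,\infty)$ we have $T_iH_l-H_l=T_iH-H$, and induction applies. On $[0,\theta)$ we have $T_iH_l-H_l=T_iH_l-T_jH_l$, which decreases at rate at least $r_i-r_j$ by (6). Continuity at $\theta$ proves the claim.

**Evaluating a schedule.** Let $L_j$ be the affine function fixed by $T_j$. Then
$$T_j^nH(a)=L_j(a)+p_j^n(H-L_j)(a+nd_j).$$
Powers $p_j^n$ can be approximated by repeated squaring with rounding. So for a schedule given by binary counts, its value and the law of $J$ can be computed to polynomially many bits in polynomial time.

**Computing the switching ages.** We work backward through the pattern. Suppose the ages found so far yield a value within $\xi'$ of $H=H_{l+1}$ from every starting age. An exceptional rate needs no decision and adds no error.

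For a regular rate $j$, we can evaluate $\varphi$ to within $2\xi'$. The function $\varphi$ is $M$-Lipschitz, and $\theta\le|\varphi(0)|/\chi$ has a bound of polynomial bit length. Bisection on the computed sign, down to width $\xi'/M$, therefore takes polynomial time. Its left endpoint $\hat\theta$ satisfies $\varphi\ge-3\xi'$ on $[0,\hat\theta)$ and $\varphi\le3\xi'$ on $[\hat\theta,\infty)$.

By (11), switching at $\hat\theta$ loses at most $3\xi'/q_j$. The error thus grows to at most $4\xi'/q_N$. Starting from $\xi'=\frac13\xi(q_N/4)^N$, it ends at most $\xi/3$, and all precisions have polynomial bit length. Comparing the patterns with values computed to within $\xi/3$ completes the proof. ∎

## Appendix D Proof of Lemma 4.6

We use the ellipsoid method in the following form [11, Corollary 4.2.7]. Let $K$ be a convex body contained in a ball of known radius. A *weak separation oracle*, given $y$ and $\delta$, either asserts that $y$ is within $\delta$ of $K$, or returns $c$ with $\|c\|_\infty=1$ and $c\cdot x\le c\cdot y+\delta$ for all $x$ whose $\delta$-ball lies in $K$. Given such an oracle and a linear objective, one can find in oracle-polynomial time a point within $\delta$ of $K$ whose objective is at most $\delta$ worse than that of every such $x$, provided one exists.

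The $k$-th packet of a run starting at $d_i$ contributes at most $2kd_1^2$ in absolute value to $W(d_i,\sigma;g,0)$. Hence $|W(d_i,\sigma;g,0)|\le2d_1^2/q_N^2$. Put $U=2d_1^2/(q_N^2(1-\alpha))$, so that $\|h^\alpha\|_\infty\le U$. Define
$$K=\{h:\ \mathcal Th\le h\le(U+1)\mathbf 1\}.$$
This set is closed and convex. Iterating $\mathcal T$ shows that every $h\in K$ satisfies $h\ge h^\alpha$.

Since $\mathcal T(h+t\mathbf 1)=\mathcal Th+\alpha t\mathbf 1$, the set $K$ contains the ball of radius $(1-\alpha)t/2$ around $h^\alpha+t\mathbf 1$ for $0<t\le\frac12$. So minimizing $\sum_ih_i$ with a small tolerance $\delta$ yields a point within $O(N\delta/(1-\alpha))$ of $h^\alpha$.

It remains to give the oracle. The upper bounds on $h$ are checked directly. By Lemma 4.5, for any $\delta'>0$ we can then reach one of two outcomes in polynomial time.

- We find a violated linear constraint $h_i\ge W(d_i,\sigma;g,\alpha h)$. Its normal vector has $\ell_1$ norm at least $1-\alpha$. Computing it to polynomially many bits and normalizing gives a weak separator.
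- We certify that $h\ge\mathcal Th-\delta'\mathbf 1$. Then $h+\frac{\delta'}{1-\alpha}\mathbf 1$ and $(U+1)\mathbf 1$ both satisfy $x\ge\mathcal Tx$. By monotonicity, so does their coordinatewise minimum. That point lies in $K$ and is within $\delta'/(1-\alpha)$ of $h$ in each coordinate.

Taking $\delta'=(1-\alpha)\delta/N$ completes the oracle. ∎

## Appendix E Proofs of Lemmas 5.2 and 5.3

A packet started at an age of at least $Z$ has non-positive reward. So $\Psi(a)$ is attained by a word whose packets all start below $Z$, and $\Psi(a)=0$ for $a\ge Z$. At ages up to $B$, the reward of rate $j$ has absolute value at most $Bd_j$. Hence $0\le\Psi\le B^2$.

Words can be sorted by the exchange argument behind Smith's rule [12]. Placing $i$ immediately before $j$, instead of immediately after, adds $d_jr_i-d_ir_j=d_id_j(\nu_j-\nu_i)$ to the value. This is positive when $i$ is faster. So an optimal word goes from fast to slow. Its packets at rate 1 come last, earn zero, and can be dropped.

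**Proof of Lemma 5.3.** Let $V_j(x)=\frac12(d_1-\nu_jd_j)x-\frac12(1-\nu_j)x^2$. Then $V_1=0$ and $b_j-ar_j=V_j(a+d_j)-V_j(a)$. With $X_{N+1}=d_1$, a sorted word has value
$$\sum_{j=2}^N\big[V_j(X_j)-V_j(X_{j+1})\big]=-V_N(d_1)+\sum_{j=2}^N(V_j-V_{j-1})(X_j).$$
By (8), $(V_j-V_{j-1})(x)=\frac12\omega_j\tau_j^2-\frac12\omega_j(x-\tau_j)^2$. The lemma follows with $\Psi_0=\frac12\sum_j\omega_j\tau_j^2-V_N(d_1)$. ∎

**Proof of Lemma 5.2.** *Upper bound.* Put
$$\Gamma(a,j)=b_j-ar_j+q_j\Psi(d_j)+p_j\Psi(a+d_j)-\Psi(a).$$
Since $\Psi(a)\ge b_j-ar_j+\Psi(a+d_j)$ and $\Psi\ge0$, we have $\Gamma(a,j)\le q_j\Psi(d_j)$. There are three cases.

- For $j=1$, we have $\Gamma\le d_1\Psi(d_1)/\mu$.
- For $j\ge2$ and $a<2Z$, we have $\Gamma\le d_jB^2/\mu$.
- For $j\ge2$ and $a\ge2Z$, we have $\Psi(a)=\Psi(a+d_j)=0$. Hence $\Gamma\le-b_j+d_jB^2/\mu\le0$, because $b_j\ge d_j/4$.

In each run, the packets started below age $2Z$ last at most $B$ in total. Since $q_j\le d_j/\mu$, the first $n$ packets meet at most $1+\mathbb ED_n/\mu$ runs on average. Therefore
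$$\mathbb E\sum_{i<n}\Gamma(a_i,u_i)\le\frac{\Psi(d_1)}{\mu}\,\mathbb ED_n+\frac{B^3}{\mu}\Big(1+\frac{\mathbb ED_n}{\mu}\Big).$$
The terms in $\Psi$ on the left telescope. Dividing by $\mathbb ED_n$ gives the bound.

*Lower bound.* Take a sorted optimal word from age $d_1$ whose packets all start below $Z$, so that $X_2\le Z+3$. Use rate $N$ at ages below $X_N$, rate $j$ on $[X_{j+1},X_j)$ for $2\le j<N$, and rate 1 from age $X_2$ onward. This is a threshold policy, and from age $d_1$ it follows the word.

In any run, the rates other than 1 are used at ages below $B$, for total time at most $B$. So the run's reward has absolute value at most $B^2$, and its mean duration lies in $[\mu,\mu+B]$. It ends at a rate other than 1 with probability at most $B/\mu$.

In steady state, a run therefore starts at $d_1$ and completes the word with probability at least $1-2B/\mu$. Its mean reward is at least $\Psi(d_1)-4B^3/\mu$. By the renewal-reward theorem,
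$$\mu G\ge\frac{\mu}{\mu+B}\Psi(d_1)-\frac{4B^3}{\mu}\ge\Psi(d_1)-\frac{5B^3}{\mu}.\qquad∎$$

## Appendix F Proof of Proposition 6.1

Assume $\epsilon\le1$, and round each delay up to a multiple of $\epsilon d_N$. For a fixed history of rates and outcomes, all ages and durations grow by factors in $[1,1+\epsilon]$. So the average age of each policy changes by a factor in $[(1+\epsilon)^{-1},(1+\epsilon)^2]$. We now work in the rounded instance. The results of Section 3 still apply, since their proofs do not need distinct delays.

Let $\Lambda=d_1+d_1/\epsilon$. Consider the policy that picks optimal rates below age $\Lambda$ and rate $*$ from $\Lambda$ onward. Repeat the telescoping in Proposition 3.2 with $F(a)\mathbf 1\{a<\Lambda\}$ in place of $F$. Equality holds at every packet except those with $a_i<\Lambda\le a_i+d_{u_i}$, where the loss is at most $F(d_*)=g^*\mu$.

Each run has at most one such packet, and it ends at least $d_1/\epsilon$ after the run began. The gain is therefore at least $g^*-\epsilon g^*\mu/d_1$. Rewards are at most $d_jd_*/2$, so $g^*\le d_*/2$ and $\bar\Delta^*\ge\mu$. Thus this policy has average age at most $(1+\epsilon/2)\bar\Delta^*$.

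Rate $*$ earns zero at every age, so all ages from $\Lambda$ onward can be merged into one state. This gives a unichain semi-Markov decision process with $O(d_1/(\epsilon^2d_N))$ states, which is solved by linear programming [13, Chapter 11]. Rescaling $\epsilon$ by a constant completes the proof. ∎
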